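# A Short Proof of Three Strong Convergence Theorems for Generalized Split Feasibility Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akashi, Kimura and Takahashi proved that two Halpern type iterations and a shrinking projection method converge strongly to a point of $B^{-1}0\cap A^{-1}F(T)$, provided that this set is nonempty and the parameters obey certain control conditions. Here $B$ is maximal monotone, $T$ is nonexpansive and $A$ is bounded and linear. We deduce all three theorems, under their original hypotheses, from one inequality. The two Halpern type proofs use no asymptotic regularity, no subsequence of the iterates and no division into cases. As an application, we show that the first theorem holds without the bounded variation of the step sizes, its other hypotheses being kept.

*Keywords:* Halpern iteration, maximal monotone operator, nonexpansive mapping, shrinking projection method, split feasibility problem

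*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25

## 1. Introduction

Let $A$ be a bounded linear operator from a real Hilbert space $H_1$ into a real Hilbert space $H_2$. The *split feasibility problem* of Censor and Elfving [10] asks for a point of a given closed convex set whose image under $A$ lies in a second one. Among its generalizations [9, 20] is the problem of finding a point of
$$\Omega=B^{-1}0\cap A^{-1}F(T),$$
where $B$ is a maximal monotone operator on $H_1$ and $F(T)$ is the fixed point set of a nonexpansive mapping $T$ on $H_2$. Assuming $\Omega\neq\emptyset$, Akashi, Kimura and Takahashi [1] studied three iterations built from the mappings
$$S_\lambda=(I+\lambda B)^{-1}\bigl(I-\lambda A^*(I-T)A\bigr),\qquad 0<\lambda\le 1/\|A\|^2.$$
Under the control conditions recalled in Section 3, they showed that each converges strongly to the point $p$ of $\Omega$ nearest to a prescribed point $u$.

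Their three proofs follow three established methods. The first theorem extends Wittmann's theorem [22] on Halpern's iteration [12]. One proves asymptotic regularity, which requires comparing $S_{\lambda_n}$ with $S_{\lambda_{n+1}}$, and then identifies the weak cluster points of the iterates. Later treatments of such iterations also pass through asymptotic regularity; see [4, Theorem 30.1] and [5, 6, 11]. The second theorem is proved in two cases by means of Maingé's lemma [14]. It is known that the cases can be moved into a general result [2, 17], or replaced by the study of a subsequence attaining a suitable upper limit. One still has to find a subsequence along which the residual vanishes and to examine its weak limit. The third theorem is derived from Tsukada's theorem [21] on Mosco convergence.

In this paper, we base all three theorems on the following fact. For each $\varepsilon>0$ there are $z\in H_1$ and $r>0$ such that
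$$\|u-p\|^2-\|u-S_\lambda x\|^2\le\varepsilon+\frac r\lambda\bigl(\|x-z\|^2-\|S_\lambda x-z\|^2\bigr)\tag{1}$$
for all $x\in H_1$ and $0<\lambda\le1/\|A\|^2$. The last term telescopes in the first iteration, is absorbed by a square in the second, and tends to zero along a subsequence in the third. We never compare two mappings $S_\lambda$ and $S_\mu$, and we do not need to know that $S_\lambda$ is nonexpansive. Weak compactness is used once, before any iteration is introduced. Apart from elementary facts on Hilbert spaces, the three proofs quote only Minty's theorem and the contraction principle.

The point $z$ is taken from the approximating curve of Browder [7] and Bruck [8]. The closest earlier argument known to us is that of Shioji and Takahashi [18], who also test Halpern's iterates against a point of this curve; compare [11, Lemma 4.7]. They remove a difference like the one in (1) by a Banach limit, and then need asymptotic regularity to return to an ordinary upper limit. We instead add a small multiple of $\|x_n-z\|^2$ to $\|x_n-p\|^2$, which makes both steps unnecessary.

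## 2. Preliminaries

For points $x,y$ of a real Hilbert space $H$ and $t\in[0,1]$,
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2}$$
The metric projection $P_C$ onto a nonempty closed convex set $C\subset H$ satisfies
$$\|P_Cx-w\|^2\le\|x-w\|^2-\|x-P_Cx\|^2,\qquad x\in H,\ w\in C.\tag{3}$$
An operator $M:H\to2^H$ is *monotone* if $\langle m-m',v-v'\rangle\ge0$ whenever $m\in Mv$ and $m'\in Mv'$. It is *maximal* if it has no proper monotone extension. Minty's theorem [15] states that, for a monotone $M$ and any fixed $\mu>0$, $M$ is maximal if and only if $I+\mu M$ is onto. The resolvent $(I+\mu M)^{-1}$ is then a nonexpansive mapping on $H$. For a maximal monotone $M$, the definition of maximality gives
$$M^{-1}0=\{w\in H:\langle m,v-w\rangle\ge0\text{ whenever }m\in Mv\},\tag{4}$$
so this set is closed and convex.

The first lemma is a form of a well-known result [3, 23].

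**Lemma 2.1.** *Let $\varepsilon\ge 0$, $s_n\ge0$, $e_n\ge0$, $t_n\in[0,1]$ and $\gamma_n\in\mathbb R$ satisfy $\sum t_n=\infty$, $\sum e_n<\infty$, $\limsup_n\gamma_n\le\varepsilon$ and*
$$s_{n+1}\le(1-t_n)s_n+t_n\gamma_n+e_n,\qquad n\in\mathbb N.$$
*Then $\limsup_n s_n\le\varepsilon$.*

*Proof.* Let $\delta>\varepsilon$ and let $N$ be so large that $\gamma_n\le\delta$ for $n\ge N$. By induction,
$$s_n\le\delta+s_N\prod_{k=N}^{n-1}(1-t_k)+\sum_{k=N}^{n-1}e_k,\qquad n\ge N.$$
The product tends to $0$ as $n\to\infty$. Now let $N\to\infty$ and $\delta\downarrow\varepsilon$. □

In the rest of the paper, $A$, $B$, $T$, $\Omega$ and $S_\lambda$ are as in Section 1, and $\Omega\ne\emptyset$. We write
$$J_\lambda=(I+\lambda B)^{-1},\qquad U=A^*(I-T)A,\qquad M=B+U,$$
so that $S_\lambda=J_\lambda(I-\lambda U)$. Recall that $\|A\|^2=\|A^*A\|$. If $A=0$, we read $1/\|A\|^2$ as $\infty$.

The next lemma collects standard facts on the forward-backward step. The description of $M^{-1}0$ is found in [20].

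**Lemma 2.2.** *The operator $M$ is maximal monotone and $M^{-1}0=\Omega$. If $\lambda>0$, $y=S_\lambda x$ and $m\in Mz$, then*
$$2\lambda\langle m,y-z\rangle+(1-\lambda\|A\|^2)\|x-y\|^2\le\|x-z\|^2-\|y-z\|^2.\tag{5}$$

*Proof.* For $x,z\in H_1$, put $g=(I-T)Ax-(I-T)Az$. As $T$ is nonexpansive, $\|A(x-z)-g\|\le\|A(x-z)\|$, that is,
$$\|g\|^2\le2\langle g,A(x-z)\rangle=2\langle Ux-Uz,x-z\rangle.\tag{6}$$
Hence $U$ and $M$ are monotone. Fix $\mu>0$ with $2\mu\|A\|^2<1$. For every $v\in H_1$, the mapping $x\mapsto J_\mu(v-\mu Ux)$ is a contraction, and its fixed point solves $v\in x+\mu Mx$. Thus $M$ is maximal.

Since $U$ vanishes on $\Omega$, we have $\Omega\subset M^{-1}0$. Conversely, let $-Ux\in Bx$ and take $z\in\Omega$. The monotonicity of $B$ gives $\langle Ux,x-z\rangle\le0$, so $(I-T)Ax=g=0$ by (6). Then $Ux=0$, and $x\in\Omega$.

Finally, let $y=S_\lambda x$ and $m\in Mz$. Then $(x-y)/\lambda-Ux\in By$ and $m-Uz\in Bz$. By the monotonicity of $B$ and (6),
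$$\begin{aligned}
2\langle x-y-\lambda m,y-z\rangle&\ge2\lambda\langle g,A(y-z)\rangle\\
&\ge\lambda\bigl(\|g\|^2-2\langle g,A(x-y)\rangle\bigr)\ge-\lambda\|A(x-y)\|^2.
\end{aligned}$$
Since $2\langle x-y,y-z\rangle=\|x-z\|^2-\|y-z\|^2-\|x-y\|^2$, we obtain (5). □

In particular, $\Omega$ is closed and convex, and (5) with $m=0$ gives
$$\|S_\lambda x-p\|\le\|x-p\|,\qquad x\in H_1,\ p\in\Omega,\ 0<\lambda\le1/\|A\|^2.\tag{7}$$

**Lemma 2.3.** *Let $u\in H_1$, $p=P_\Omega u$ and $\varepsilon>0$. There are $z\in H_1$ and $r>0$ such that (1) holds for all $x\in H_1$ and $0<\lambda\le1/\|A\|^2$.*

*Proof.* For $k\in\mathbb N$, let $z_k=(I+kM)^{-1}u$, so that $(u-z_k)/k\in Mz_k$. Suppose that $\|u-z_k\|^2<\|u-p\|^2-\varepsilon$ for all $k$. Then $\{z_k\}$ is bounded and has a weak cluster point $w$ with $\|u-w\|<\|u-p\|$. For $m\in Mv$, passing to the limit in $\langle m-(u-z_k)/k,v-z_k\rangle\ge0$ gives $\langle m,v-w\rangle\ge0$. So $w\in\Omega$ by (4), contrary to the choice of $p$.

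Hence $\|u-p\|^2\le\varepsilon+\|u-z_r\|^2$ for some $r\in\mathbb N$. With $z=z_r$ and $y=S_\lambda x$, we get
$$\|u-p\|^2-\|u-y\|^2\le\varepsilon+\|u-z\|^2-\|u-y\|^2\le\varepsilon+2\langle u-z,y-z\rangle.$$
Now (1) follows from (5) with $m=(u-z)/r$. □

## 3. Main results

The theorems of this section are Theorems 3.1–3.3 of [1]. In the proofs, $p=P_\Omega u$, and $o(1)$ denotes a real sequence that tends to $0$ as $n\to\infty$ while $\varepsilon$, $z$ and $r$ stay fixed. We begin with the extension of Wittmann's theorem.

**Theorem 3.1 ([1]).** *Let $B$ be maximal monotone on $H_1$, $T$ nonexpansive on $H_2$ and $A:H_1\to H_2$ bounded and linear, with $\Omega\ne\emptyset$. Assume that $\{\alpha_n\}\subset(0,1)$ and*
$$0<a\le\lambda_n\le\frac1{\|A\|^2},\qquad\sum_{n=1}^\infty|\lambda_{n+1}-\lambda_n|<\infty,$$
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty.$$
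*If $u_n\to u$ in $H_1$, $x_1\in H_1$ and*
$$x_{n+1}=\alpha_nu_n+(1-\alpha_n)S_{\lambda_n}x_n,\qquad n\in\mathbb N,$$
*then $x_n\to P_\Omega u$ strongly.*

*Proof.* Put $y_n=S_{\lambda_n}x_n$ and $v_n=\alpha_nu_n+(1-\alpha_n)y_n$. By (7) and induction, a closed ball with center $p$ that contains $x_1$ and all $u_n$ also contains all $x_n$, $y_n$ and $v_n$. In particular, $v_n-y_n=\alpha_n(u_n-y_n)\to0$.

Fix $\varepsilon>0$, take $z$ and $r$ from Lemma 2.3, and put $\theta_n=r\alpha_n/\lambda_n$. By (2) and (1),
$$\begin{aligned}
\|v_n-p\|^2&=(1-\alpha_n)\|y_n-p\|^2+\alpha_n\bigl(\|u_n-p\|^2-(1-\alpha_n)\|u_n-y_n\|^2\bigr)\\
&=(1-\alpha_n)\|y_n-p\|^2+\alpha_n\bigl(\|u-p\|^2-\|u-y_n\|^2+o(1)\bigr)\\
&\le(1-\alpha_n)\|y_n-p\|^2+\alpha_n(\varepsilon+o(1))+\theta_n\bigl(\|x_n-z\|^2-\|v_n-z\|^2\bigr).
\end{aligned}\tag{8}$$
In the last line we also used $\|y_n-z\|^2=\|v_n-z\|^2+o(1)$ and $\theta_n\le r\alpha_n/a$.

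Now set
$$\Gamma_n=\|x_n-p\|^2+\theta_n\|x_n-z\|^2.$$
Since $v_n=x_{n+1}$ and $\theta_n\|x_n-z\|^2\to0$, (7) and (8) give
$$\Gamma_{n+1}\le(1-\alpha_n)\Gamma_n+\alpha_n(\varepsilon+o(1))+|\theta_{n+1}-\theta_n|\,\|x_{n+1}-z\|^2.\tag{9}$$
The last term is summable, because
$$|\theta_{n+1}-\theta_n|\le\frac ra|\alpha_{n+1}-\alpha_n|+\frac r{a^2}|\lambda_{n+1}-\lambda_n|.$$
Lemma 2.1 yields $\limsup_n\|x_n-p\|^2\le\limsup_n\Gamma_n\le\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to p$. □

In the second theorem, averaging with $x_n$ takes the place of the variation conditions.

**Theorem 3.2 ([1]).** *Let $B$ be maximal monotone on $H_1$, $T$ nonexpansive on $H_2$ and $A:H_1\to H_2$ bounded and linear, with $\Omega\ne\emptyset$. Assume that $\{\alpha_n\}\subset(0,1)$ and*
$$0<a\le\lambda_n\le\frac1{\|A\|^2},\qquad0<c\le\beta_n\le d<1,\qquad\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.$$
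*If $u_n\to u$ in $H_1$, $x_1\in H_1$ and*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\bigl(\alpha_nu_n+(1-\alpha_n)S_{\lambda_n}x_n\bigr),\qquad n\in\mathbb N,$$
*then $x_n\to P_\Omega u$ strongly.*

*Proof.* Fix $\varepsilon>0$ and define $y_n$, $v_n$, $z$, $r$ and $\theta_n$ as above. The same ball contains $x_n$, $y_n$ and $v_n$. So (8) holds, since its derivation used only boundedness, $u_n\to u$, $\alpha_n\to0$ and the bounds on $\lambda_n$. With $K=(r/a)\sup_n(\|x_n-z\|+\|v_n-z\|)$, we have
$$\theta_n\bigl(\|x_n-z\|^2-\|v_n-z\|^2\bigr)\le K\alpha_n\|x_n-v_n\|,\tag{10}$$
and the right-hand side is at most $\beta_n\|x_n-v_n\|^2+K^2\alpha_n^2/(4c)$. Put $t_n=(1-\beta_n)\alpha_n$. Then (2), (7) and (8) give
$$\begin{aligned}
\|x_{n+1}-p\|^2&=\beta_n\|x_n-p\|^2+(1-\beta_n)\bigl(\|v_n-p\|^2-\beta_n\|x_n-v_n\|^2\bigr)\\
&\le(1-t_n)\|x_n-p\|^2+t_n(\varepsilon+o(1)).
\end{aligned}$$
Since $t_n\ge(1-d)\alpha_n$, Lemma 2.1 yields $\limsup_n\|x_n-p\|^2\le\varepsilon$. Hence $x_n\to p$. □

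The third theorem concerns the shrinking projection method of Takahashi, Takeuchi and Kubota [19]. Here we return to the monotone distance argument of [16, 19], and Lemma 2.3 supplies the last step.

**Theorem 3.3 ([1]).** *Let $B$ be maximal monotone on $H_1$, $T$ nonexpansive on $H_2$ and $A:H_1\to H_2$ bounded and linear, with $\Omega\ne\emptyset$. Assume that $0<\lambda_n\le1/\|A\|^2$ and $\limsup_n\lambda_n>0$. If $u_n\to u$ in $H_1$, $x_1\in H_1$, $C_1=H_1$ and*
$$\begin{aligned}
y_n&=S_{\lambda_n}x_n,\\
C_{n+1}&=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\\
x_{n+1}&=P_{C_{n+1}}u_{n+1},\qquad n\in\mathbb N,
\end{aligned}$$
*then $x_n\to P_\Omega u$ strongly.*

*Proof.* After squaring, the inequality defining $C_{n+1}$ is affine in $w$, and $p$ satisfies it by (7). So each $C_n$ is closed, convex and contains $p$, and the iteration is well defined. The distances from $u$ to $C_n$ increase to a limit $\rho\le\|u-p\|$. Since $u_n\to u$, each of $\|u_n-x_n\|$, $\|u-x_n\|$ and $\|u_n-x_{n+1}\|$ tends to $\rho$. For $n\ge2$, the relation $x_{n+1}\in C_{n+1}\subset C_n$ and (3) give
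$$\tfrac14\|x_n-y_n\|^2\le\|x_n-x_{n+1}\|^2\le\|u_n-x_{n+1}\|^2-\|u_n-x_n\|^2\to0.$$
Apply (1) with $x=x_n$ and $\lambda=\lambda_n$, along a subsequence on which $\lambda_n$ is bounded away from $0$. In the limit, $\|u-p\|^2-\rho^2\le\varepsilon$ for every $\varepsilon>0$, so $\rho=\|u-p\|$. By (3) again,
$$\|x_n-p\|^2\le\|u_n-p\|^2-\|u_n-x_n\|^2\to0.\qquad\square$$

## 4. Applications

So far we have discarded the term $(1-\lambda\|A\|^2)\|x-y\|^2$ of (5). If we keep it, the arguments for Theorems 3.1 and 3.2 can be combined, and one hypothesis of Theorem 3.1 disappears.

**Theorem 4.1.** *The conclusion of Theorem 3.1 holds under all of its hypotheses other than $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$.*

*Proof.* We keep the notation of the proof of Theorem 3.1. The omitted hypothesis plays no part in (8) or (10). Put $L=\|A\|^2$ and $\kappa_n=1-\lambda_nL\in[0,1]$. Then $\theta_n=rL\alpha_n+\kappa_n\theta_n$, and (5) gives
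$$\|y_n-p\|^2\le\|x_n-p\|^2-\kappa_n\|x_n-y_n\|^2.$$
We have $K\alpha_n\|x_n-y_n\|\le(1-\alpha_n)\|x_n-y_n\|^2+K^2\alpha_n^2/(4(1-\alpha_n))$. Together with (10) and $v_n-y_n\to0$, this shows that
$$\kappa_n\theta_n\bigl(\|x_n-z\|^2-\|v_n-z\|^2\bigr)\le(1-\alpha_n)\kappa_n\|x_n-y_n\|^2+\alpha_n\,o(1).$$
Inserting the last two displays into (8), we obtain
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n(\varepsilon+o(1))+rL\alpha_n\bigl(\|x_n-z\|^2-\|x_{n+1}-z\|^2\bigr).$$
Thus (9) holds when $\theta_n$ is replaced by $rL\alpha_n$, both there and in the definition of $\Gamma_n$. Since $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$, Lemma 2.1 gives $x_n\to p$ as before. □

This applies to the iteration of Kim and Xu [13], with no condition on the variation of the relaxation parameters. The case $\lambda_n\equiv1$ is Wittmann's theorem [22].

**Theorem 4.2.** *Let $V$ be a nonexpansive self-mapping of a closed convex subset $C$ of a Hilbert space $H$, with $F(V)\ne\emptyset$. Let $\{\alpha_n\}$ be as in Theorem 3.1 and let $0<a\le\lambda_n\le1$. If $u,x_1\in C$ and*
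$$x_{n+1}=\alpha_nu+(1-\alpha_n)\bigl((1-\lambda_n)x_n+\lambda_nVx_n\bigr),\qquad n\in\mathbb N,$$
*then $x_n\to P_{F(V)}u$ strongly.*

*Proof.* Take $H_1=H_2=H$, $A=I$, $B=0$, $T=VP_C$ and $u_n=u$. Then $\Omega=F(V)$, the iterates stay in $C$, and $S_\lambda=(1-\lambda)I+\lambda V$ on $C$. So Theorem 4.1 applies. □

We close with the split feasibility problem itself.

**Theorem 4.3.** *Let $D\subset H_1$ and $Q\subset H_2$ be closed and convex, and let $A:H_1\to H_2$ be bounded and linear, with $D\cap A^{-1}Q\ne\emptyset$. Let $\{\alpha_n\}$ be as in Theorem 3.1 and let $0<a\le\lambda_n\le1/\|A\|^2$. If $u,x_1\in H_1$ and*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_D\bigl(x_n-\lambda_nA^*(I-P_Q)Ax_n\bigr),\qquad n\in\mathbb N,$$
*then $x_n\to P_{D\cap A^{-1}Q}u$ strongly.*

*Proof.* The normal cone operator of $D$ is maximal monotone, its zero set is $D$, and all its resolvents equal $P_D$; see [4]. Apply Theorem 4.1 with this operator as $B$, with $T=P_Q$ and with $u_n=u$. □
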